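# From Four Cases to Two: A Short Proof of Greedy Optimality in Two-State Restless Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, elementary proof of the theorem of Xu, Nazarov, Rastogi, Periáñez and Gan that the greedy policy is optimal for *restless bandits* (RBs) with homogeneous two-state agents. The proof covers every horizon, number of agents, budget and transition law. We reduce the theorem to one scalar recursion with two slopes. Slopes of equal sign are handled by explicit bounds, and slopes of opposite sign by exchanging two independent excursions. No eigenvalues, numerical checks or separate two-agent analysis are needed. We also give a short proof of the regret bound from the same paper, under the conventions used in its original proof.

## 1 Introduction

In a restless bandit, $M$ Markovian agents evolve in parallel, and a planner activates exactly $B$ of them at each step (Whittle, 1988). Guarantees for priority rules are usually asymptotic in $M$ (Weber and Weiss, 1990). Xu et al. (2025) state an exact one: for identical two-state agents, maximizing the next expected reward is optimal over every finite horizon.

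Their proof treats four parameter regimes, with subcases, for two agents, and then revisits them for general $M$. The fourth regime requires the real and complex eigenvalues of a $2\times2$ matrix, and one eigenvalue bound is checked by gradient descent. For general $M$, where the recursion is no longer two-dimensional, this regime is referred back to the two-agent calculation. We know of no other proof.

Our contributions are threefold:

- **One Recursion for All Budgets**: we express the marginal value of a good agent by a single formula, valid for all $M$ and $B$ (Sec. 2.2).
- **A Complete Two-Case Proof**: we prove the optimality theorem at full strength, including transition probabilities equal to $0$ or $1$ (Theorem 3.1). This is our main result.
- **A Short Regret Analysis**: we derive the other theorem of Xu et al., on learning with heterogeneous agents, directly from Ville's inequality (Theorem 4.3).

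### 1.1 Additional Related Work

**Exchange Arguments.** Three ingredients come from Xu et al. (2025): verifying the Bellman equation by swapping two actions, studying differences of the value function, and bounding those differences by geometric sums when both slopes are nonnegative. We reprove what we use. Greedy optimality for a different, partially observed two-state model is due to Ahmad et al. (2009) and Ahmad and Liu (2009).

**Reflected Random Walks.** When the slopes have opposite signs, the greedy chain resembles the walk $x\mapsto|x-\xi|$. Decomposing that walk at ladder times is classical (Feller, 1971; Peigné and Woess, 2006) and suggested our stopping time. We use no theorem from this literature.

**$\epsilon$-Greedy Learning.** Separating exploration from exploitation errors follows Auer et al. (2002). Exponential supermartingales are a standard tool for adaptively collected samples (Howard et al., 2021).

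## 2 Finite-horizon Restless Bandits and Our Reduction

We describe the model in Sec. 2.1 and derive two identities in Sec. 2.2.

### 2.1 Restless Bandits

Agent $m\in[M]=\{1,\dots,M\}$ has an observed state in a finite set $\mathcal S$ and earns expected reward $R^m(s)$ in state $s$. It moves according to $P_0^m$ when passive and $P_1^m$ when active. Given the history and the actions, agents move independently. Over all history-dependent randomized policies, the planner solves

$$
\max_{\pi}\ \mathbb E_\pi\Big[\sum_{t=0}^T\sum_{m=1}^M R^m(s_t^m)\Bigm| s_0\Big]
\quad\text{s.t. exactly $B$ agents are active at each step.}\tag{1}
$$

The *incremental reward* is

$$I^m(s)=\sum_{s'}\big(P_1^m(s,s')-P_0^m(s,s')\big)R^m(s').$$

The *greedy policy* activates $B$ agents with the largest current incremental rewards, breaking ties arbitrarily.

### 2.2 Reduction to Marginal Values

Suppose that the agents are homogeneous and $\mathcal S=\{0,1\}$. If $B\in\{0,M\}$ or $R(0)=R(1)$, every policy is optimal. Otherwise, by relabeling states and rescaling rewards affinely, we may take $R(s)=s$. Put

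$$
p_s=P_0(s,1),\quad q_s=P_1(s,1),\quad c=p_1-p_0,\quad d=q_1-q_0,\quad K=M-B.
$$

We call $c$ and $d$ the *slopes*. Note that $I(0)-I(1)=c-d$.

Let $n$ count the agents in state $1$. If $c=d$, the expected next count is $Kp_0+Bq_0+cn$ under every allocation, so again every policy is optimal. Exchanging the names of the two actions exchanges $c$ with $d$ and $B$ with $K$, and it preserves the greedy policy. We therefore assume

$$c>d,\qquad 0<B<M.$$

The greedy policy now gives priority to agents in state $0$.

Let $V_t(n)$ be its expected reward over $t$ reward epochs, starting from count $n$, with $V_0=0$. Define the *marginal value*

$$\delta_t(n)=V_t(n+1)-V_t(n),\qquad 0\le n\le M-1.$$

Write $\mathrm{Ber}(x)$ for a Bernoulli variable of mean $x$, independent of all other summands. Both identities below follow from

$$
\mathbb E V_t(Z+\mathrm{Ber}(y))-\mathbb E V_t(Z+\mathrm{Ber}(x))=(y-x)\,\mathbb E\delta_t(Z).\tag{2}
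$$

**The Recursion.** Introduce $M-1$ *slots* with parameters

$$
(x_i,y_i)=\begin{cases}(p_0,p_1)&i<K,\\ (q_0,p_1)&i=K,\\ (q_0,q_1)&i>K.\end{cases}
$$

Let $Y_n=\sum_{i\le n}\mathrm{Ber}(y_i)+\sum_{i>n}\mathrm{Ber}(x_i)$.

Under the greedy policy, raising the count from $n$ to $n+1$ changes exactly one transition parameter. It changes $p_0$ to $p_1$ if $n<K$, and $q_0$ to $q_1$ otherwise. The other agents contribute $Y_n$ to the next count. Hence

$$
\delta_{t+1}(n)=1+\sigma(n)\,\mathbb E\delta_t(Y_n),\qquad
\sigma(n)=\begin{cases}c&n<K,\\ d&n\ge K.\end{cases}\tag{3}
$$

**The Swap Gain.** A non-greedy allocation has an active agent in state $1$ and a passive agent in state $0$. Swapping their actions replaces the parameters $(p_0,q_1)$ by $(p_1,q_0)$. Changing one parameter at a time shows that the expected continuation value $\mathbb EV_t$ changes by

$$
G_t=c\,\mathbb E\delta_t(Z+\mathrm{Ber}(q_1))-d\,\mathbb E\delta_t(Z+\mathrm{Ber}(p_1)).\tag{4}
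$$

Here $Z$ is the contribution of the other $K-1$ passive and $B-1$ active agents.

## 3 Optimality of the Greedy Policy

**Theorem 3.1** (Xu et al., 2025, Theorem 3.1). *For homogeneous two-state agents, the greedy policy solves Problem (1) for every horizon, every initial state and all $0\le B\le M<\infty$.*

The proof rests on two lemmas, which together cover all $c>d$.

**Lemma 3.2** (Equal Signs). *If $cd\ge0$, every swap gain $G_t$ is nonnegative.*

**Lemma 3.3** (Opposite Signs). *If $c>0>d$, then for every $t$ the function $\delta_t$ is nonincreasing, and $\mathbb E\delta_t(Y_n)\ge0$ for all $n$.*

**Theorem 3.1 Proof Sketch.** There are three steps.

1. Repeated swaps turn any allocation into a greedy one, so it suffices to show $G_t\ge0$.
2. For equal signs, Eq. (3) confines $\delta_t$ to an interval too narrow for a swap to lose value.
3. For opposite signs, $Y_n$ first increases and then decreases stochastically, so only its peak needs checking. We run the chain $n\mapsto Y_n$ from the peak until its slope is negative. The troublesome terms in two successive such excursions are controlled by exchanging their order.

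Appendix A gives the full proof.

## 4 Learning with a Threshold

We now allow heterogeneous agents and any finite $\mathcal S$, with $0<B<M$ and $T\ge1$. This section is independent of Theorem 3.1.

Fix a threshold $\gamma$. A pair $x=(m,s)$ is *good* if $I(x):=I^m(s)\ge\gamma$, and *bad* otherwise. It is *present* when agent $m$ is in state $s$. Activating it costs $(\gamma-I(x))^+$.

Let $n_b$ be the number of bad pairs and $\Gamma$ the largest cost. Let $\Delta>0$ be the minimum of $I(x)-\gamma$ over good pairs. Set

$$
D=\frac{8M}{\min\{B,M-B\}},\qquad \rho=\min\{\Delta,2^{-1/2}\},\qquad A=\frac D{\rho^2},\qquad H=\sum_{k=1}^{T+1}\frac1k.
$$

**$\epsilon$-Greedy Thresholding.** The algorithm of Xu et al. estimates $I(x)$ by $\widehat I(x)$, the empirical mean reward following activation minus that following passivity. The estimate may be arbitrary while either sample is empty.

In round $t=0,\dots,T$, let $\nu_t$ be the smallest number of previous visits among the present pairs. With probability $\epsilon_t=\min\{1,A/(\nu_t+1)\}$, the algorithm *explores* by activating a uniformly random set of $B$ agents. Otherwise it *exploits*: it activates agents with $\widehat I\ge\gamma$ in decreasing order of $\widehat I$, and spends any remaining budget according to upper confidence bounds. Our analysis allows any rule for this remainder.

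### 4.1 Theoretical Guarantee

**Assumption 4.1** (Feasibility). All transition probabilities are positive, and some policy has zero cumulative cost.

**Assumption 4.2** (Noise). Given the history and the actions, the next rewards of distinct agents are independent. Each has mean $\sum_{s'}P_a^m(s,s')R^m(s')$ and is $1$-subgaussian about that mean.

The regret $\mathcal R$ relative to a zero-cost policy is the algorithm's expected cumulative cost.

**Theorem 4.3** (Regret Bound). *Under Assumptions 4.1 and 4.2,*

$$
\mathcal R\le\Gamma\min\big\{107\,n_bM|\mathcal S|AH,\ B(T+1)\big\}.
$$

The first term, and the geometric mean of the two terms, give the rates of Xu et al.:

$$
\mathcal O\Big(\frac{|\mathcal S|\,n_bMD}{\Delta}\log T\Big)
\quad\text{and}\quad
\mathcal O\Big(\sqrt{MDB|\mathcal S|\,n_b\,T\log T}\Big).
$$

**Remark 4.4** (Conventions). As in the original proof, $\mathcal O$ treats $\Gamma/\Delta$ and $\Delta/\rho$ as constants. Our $\epsilon_t$ uses the smallest visit count, as do the prose and the proof of Xu et al. Their pseudocode, read literally, selects the largest count, and we make no claim about that variant.

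**Theorem 4.3 Proof Sketch.** Exploration contributes a harmonic sum. Each exploitation error involves four sample means and adds a sample to two of them. A single supermartingale controls the other two. Appendix B gives the full proof.

**Discussion.** In Theorem 3.1, one stationary policy is optimal for all horizons at once. Taking nonnegative combinations of horizons shows that it remains optimal under any nonnegative, nonincreasing time weights, including discounting. Xu et al. discuss examples in which greedy optimality fails for heterogeneous or three-state agents.

## Appendix A: Technical Details in Section 3

### A.1 Proof of Theorem 3.1

If $cd\ge0$, Lemma 3.2 gives $G_t\ge0$.

If $c>0>d$, then $p_0\le p_1$ and $q_1\le q_0$. Comparing Bernoulli parameters shows that $Z+\mathrm{Ber}(q_1)$ is stochastically at most $Y_{K-1}$, and $Z+\mathrm{Ber}(p_1)$ is stochastically at most $Y_K$. By Eq. (4) and Lemma 3.3,

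$$G_t\ge c\,\mathbb E\delta_t(Y_{K-1})-d\,\mathbb E\delta_t(Y_K)\ge0.$$

Finitely many swaps turn any allocation into a greedy one, so greedy allocations maximize the expected continuation value. Thus $V_t$ satisfies the Bellman optimality equation. By backward induction, no history-dependent randomized policy earns more. ∎

### A.2 Proof of Lemma 3.2

Put $\lambda=\max\{|c|,|d|\}$ and $\mu=\min\{|c|,|d|\}$. Expanding Eq. (4) gives $G_t=\mathbb E[\alpha\delta_t(Z)+\beta\delta_t(Z+1)]$, where

$$
\begin{aligned}
\alpha&=c(1-q_1)-d(1-p_1)=c(1-q_0)-d(1-p_0),\\
\beta&=cq_1-dp_1=cq_0-dp_0.
\end{aligned}
$$

If $c>d\ge0$, then $\alpha\ge-(1-p_1)$ and $\beta\ge-p_0$. If $0\ge c>d$, then $\alpha\ge-(1-q_0)$ and $\beta\ge-q_1$. In both cases $\alpha,\beta\ge-(1-\lambda)$.

Since $\alpha+\beta=\lambda-\mu>0$, at most one coefficient is negative. Any bounds $\ell_t\le\delta_t\le u_t$ therefore give

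$$
G_t\ge(\lambda-\mu)\ell_t-(1-\lambda)(u_t-\ell_t)=(1-\mu)\ell_t-(1-\lambda)u_t=:g_t.
$$

Eq. (3) supplies such bounds, starting from $\ell_0=u_0=0$.

- For nonnegative slopes, take $\ell_{t+1}=1+\mu\ell_t$ and $u_{t+1}=1+\lambda u_t$. Then $g_t=\lambda^t-\mu^t\ge0$.
- For nonpositive slopes, take $\ell_{t+1}=1-\lambda u_t$ and $u_{t+1}=1-\mu\ell_t$, which stay in $[0,1]$. Then $g_0=0$, $g_1=\lambda-\mu$ and $g_{t+2}=\lambda\mu g_t$, so $g_t\ge0$. ∎

### A.3 Proof of Lemma 3.3

Write $e=-d$ and $q=q_0$, so $c,e\in(0,1]$. Let $N=K$ if $p_1\ge q$, and $N=K-1$ otherwise. Then

$$x_i\le y_i\quad(i\le N),\qquad y_i\le x_i=q\quad(i>N).$$

Hence $Y_n$ increases stochastically up to $n=N$ and decreases afterwards. We prove by strong induction that

$$\delta_t\text{ is nonincreasing}\quad\text{and}\quad\mathbb E\delta_t(Y_N)\ge0.\tag{5}$$

Statement (5) implies that $\mathbb E\delta_t(Y_n)$ is nonnegative, nonincreasing for $n\le N$, and nondecreasing for $n\ge N$. This gives the lemma. By Eq. (3), it also makes $\delta_{t+1}$ nonincreasing.

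The case $t=0$ is trivial. Fix $t\ge1$ and assume (5) at all earlier times. Only $\mathbb E\delta_t(Y_N)\ge0$ remains to be shown.

**Notation.** Let $J=M-1-N$. For $0\le n\le N$ and $0\le j\le J$, obtain $Y_{n,j}$ from $Y_n$ by lowering the parameter of each slot $i=N+1,\dots,N+j$ from $q$ to $y_i$. We call these $j$ changes *defects*. Put

$$h_s(n,j)=\mathbb E\delta_s(Y_{n,j}),\qquad h_s(j)=h_s(N,j)=\mathbb E\delta_s(Y_{N+j}).$$

Our goal is $h_t(0)\ge0$. For $s<t$ and $|i|\le J$, define

$$
\varphi_s(i)=\begin{cases}c\,h_s(i)&i>0,\\ c(1-e)\,h_s(0)&i=0,\\ -e\,h_s(-i)&i<0.\end{cases}
$$

Since $h_s(j)$ is nonnegative and nondecreasing in $j$, the function $\varphi_s$ is nondecreasing, and

$$\varphi_s(j-l)+\varphi_s(l-j)\le(1-e)\big(h_s(j)+h_s(l)\big).\tag{6}$$

Indeed, the left side equals $(c-e)h_s(|j-l|)$ if $j\ne l$, and $2c(1-e)h_s(0)$ if $j=l$.

Finally, assign to a count $0\le n\le M-1$ with $j$ postponed defects the value

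$$
\Phi_s(n,j)=\begin{cases}
c\,h_s(n,j)&n<N,\\
\sigma(N)\,h_s(0)&(n,j)=(N,0),\\
\varphi_s(N+j-n)&\text{otherwise.}
\end{cases}
$$

The definitions and Eq. (3) give:

- (a) $\delta_{s+1}(n)=1+\Phi_s(n,0)$.
- (b) For $n\le N$, $\Phi_s(n,j)\le c\,h_s(n,j)$, with equality unless $(n,j)=(K,0)$.
- (c) For $n\ge K$, $\Phi_s(n,j)\le\varphi_s(N+j-n)$ and $\Phi_s(n,0)=-e\,h_s(n-N)$.

**Step 1: Postponing a Defect.** Fix $s<t$ and drop this subscript. For $n\le M-2$, $j<J$ and $b=y_{N+j+1}\le q$, we claim that

$$\mathbb E\Phi(n+\mathrm{Ber}(b),j)\le\mathbb E\Phi(n+\mathrm{Ber}(q),j+1).\tag{7}$$

*Suppose $n<N$.* By (b), it suffices to prove the inequality with $h$ in place of $\Phi$. Set $f(z)=(1-z)x_{n+1}+zy_{n+1}$. Both sides are then expectations of $\delta$ at sums of independent Bernoulli variables. These sums differ only in slots $n+1$ and $N+j+1$, whose parameters are $(f(b),q)$ on the left and $(f(q),b)$ on the right. We have

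$$
\begin{aligned}
qf(b)-bf(q)&=(q-b)\,x_{n+1}\ge0,\\
(1-b)(1-f(q))-(1-q)(1-f(b))&=(q-b)(1-y_{n+1})\ge0.
\end{aligned}
$$

So the left pair is at least as likely to sum to $2$, and at most as likely to sum to $0$. It is therefore stochastically larger, and (7) follows because $\delta$ is nonincreasing.

*Suppose $n\ge N$.* Put $i=N+j-n$. The right side of (7) is $(1-q)\varphi(i+1)+q\varphi(i)\ge\varphi(i)$. Unless $(n,j)=(N,0)$, the left side is $(1-b)\varphi(i)+b\varphi(i-1)\le\varphi(i)$.

At $(N,0)$, the left side is $(1-b)\sigma(N)h(0)-be\,h(1)$. If $N=K$, this is at most $0\le\varphi(0)$. If $N=K-1$, then $b=p_1\ge c$, so it is at most $c\,h(0)-ce\,h(0)=\varphi(0)$. This proves (7).

Now apply (7) to slots $N+1,\dots,N+j$ in turn, each time conditioning on the other slots. Together with (a), this gives, for $n\le N$,

$$h_{s+1}(n,j)=1+\mathbb E\Phi_s(Y_{n,j},0)\le1+\mathbb E\Phi_s(Y_n,j),\tag{8}$$

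with equality when $j=0$.

**Step 2: Running One Excursion.** Let $(X_k)$ be the Markov chain that starts at $X_0=N$ and jumps from $n$ according to the law of $Y_n$. Let $\tau=\inf\{k\ge1:X_k\ge K\}$, which may be infinite. For $k\ge1$ and $0\le l\le J$, put

$$
w(k,l)=c^{k-1}\,\mathbb P(\tau=k,\ X_k=N+l),\qquad
U_s=\mathbb E\sum_{k=0}^{\min\{\tau,s\}-1}c^k.
$$

Then $\sum_{k,l}w(k,l)\le1$, and $U_s$ is nonnegative and nondecreasing. Set $h_s=\varphi_s=U_s=0$ for $s\le0$.

Iterate (8) until step $\tau$ or the end of the horizon. Before step $\tau$, (b) applies with equality. At step $\tau$, (c) applies. For every $s\le t$ we obtain

$$h_s(j)\le U_s+\sum_{k,l}w(k,l)\,\varphi_{s-k}(j-l),\tag{9}$$

$$h_s(0)=U_s-eW_s,\qquad\text{where } W_s=\sum_{k,l}w(k,l)\,h_{s-k}(l).\tag{10}$$

**Step 3: Exchanging Two Excursions.** Substitute (9) into the definition of $W_t$. Average the resulting double sum with its image under $(k,l)\leftrightarrow(k',l')$, and apply (6):

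$$
\begin{aligned}
W_t&\le\sum_{k,l}w(k,l)\,U_{t-k}+\sum_{k,l,k',l'}w(k,l)\,w(k',l')\,\varphi_{t-k-k'}(l-l')\\
&\le\sum_{k,l}w(k,l)\,U_{t-k}+(1-e)\sum_{k,l,k',l'}w(k,l)\,w(k',l')\,h_{t-k-k'}(l')\\
&=\sum_{k,l}w(k,l)\big[U_{t-k}+(1-e)W_{t-k}\big].
\end{aligned}
$$

By (10) and the induction hypothesis, $eW_{t-k}\le U_{t-k}$ for every $k\ge1$. Multiplying the last display by $e$ therefore gives

$$eW_t\le\sum_{k,l}w(k,l)\,U_{t-k}\le U_t.$$

By (10), $h_t(0)\ge0$, which completes the induction. ∎

## Appendix B: Technical Details in Section 4

### B.1 Proof of Theorem 4.3

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches a level $z>0$ with probability at most $1/z$.

Under the zero-cost policy, every joint state has positive probability at time $1$. Hence every joint state contains at least $B$ good pairs. The bound $\Gamma B(T+1)$ is immediate, so it remains to show that each bad pair $x$ is activated at most $107M|\mathcal S|AH$ times in expectation.

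**Exploration.** Charge $\epsilon_t$ to a least-visited present pair. A pair is charged at most $A/k$ on its $k$th visit. The expected number of exploration rounds is therefore at most $M|\mathcal S|AH$.

**Exploitation.** If an exploitation round activates $x$, some present good pair $x'$ is passive. Call such a round an *error* for $(x,x')$. By the selection rule,

$$\widehat I(x')<\gamma\quad\text{or}\quad\widehat I(x')\le\widehat I(x).\tag{11}$$

There are at most $M|\mathcal S|$ choices of $x'$. It thus suffices to bound the expected number of errors by $106AH$ for fixed $x,x'$ belonging to distinct agents.

For a pair $y$ and an action $a$, let $n(y,a)$ be the number of samples so far and $S(y,a)$ the sum of their centered rewards. Call an error *noisy* if $S\ge\rho n/20$ for $(x,1)$ or for $(x',0)$, and *ordinary* otherwise.

*Noisy errors.* Each error increases both of these counts, so each value of either count occurs in at most one error. Apply Ville's inequality to $\exp(\theta S-\theta^2n/2)$ with $\theta=\rho/20$. Since $D\ge16$, the expected number of noisy errors is at most

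$$2\sum_{n\ge0}\exp(-n\rho^2/800)\le2+1600/\rho^2\le102A.$$

*Ordinary errors.* Put $(n_1,S_1)=(n(x,0),-S(x,0))$ and $(n_2,S_2)=(n(x',1),-S(x',1))$. Recall that $I(x)<\gamma\le I(x')-\rho$. At an ordinary error with $n_1,n_2>0$, condition (11) forces

$$S_2/n_2\ge0.95\rho\quad\text{or}\quad S_1/n_1+S_2/n_2\ge0.9\rho.$$

Consequently $\sum_{i=1}^2\theta_i(S_i-\theta_in_i)\ge0$ for one of the four vectors

$$\theta\in\rho\cdot\{(0.6,0),\ (0.45,0.3),\ (0.3,0.45),\ (0,0.6)\}.$$

This also holds if some $n_i=0$, by taking $\theta$ supported on coordinate $i$.

Let $\Lambda_i$ be the sum, over past rounds, of the conditional probabilities that $n_i$ increases. For each of the four vectors,

$$Q^\theta=\exp\sum_{i=1}^2\big[\theta_i(S_i-\theta_in_i)+0.45\,\theta_i^2\Lambda_i\big]$$

is a supermartingale. To see this, let $\chi_i$ indicate that $n_i$ increases in a given round. Given the actions, Assumption 4.2 bounds the expected factor from the terms $\theta_i(S_i-\theta_in_i)$ by $\exp(-v)$, where $v=\frac12\sum_i\theta_i^2\chi_i\le0.09$. Averaging over the actions gives

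$$\mathbb E\exp(-v)\le1-0.9\,\mathbb Ev\le\exp(-0.9\,\mathbb Ev),$$

which cancels the growth of the $\Lambda_i$ terms.

On its $l$th visit, a pair receives each action with probability at least $(8/D)\min\{1,A/l\}$. Before the $k$th ordinary error, both $x$ and $x'$ have been visited at least $k-1$ times. For $k\ge A$, this gives

$$\Lambda_i\ge\frac8D\sum_{l=1}^{k-1}\min\{1,A/l\}\ge\frac8{\rho^2}\log\frac kA.$$

Each of the four vectors satisfies $\|\theta\|^2\ge0.2925\rho^2$, and $0.45\cdot0.2925\cdot8>1$. So some $Q^\theta$ is at least $k/A$ at the $k$th ordinary error. By Ville's inequality, that error occurs with probability at most $4A/k$, a bound that is trivial for $k<A$.

Summing over $k\le T+1$ bounds the expected number of ordinary errors by $4AH$. The expected total is at most $102A+4AH\le106AH$, as required. ∎
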